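# A sharp stability threshold for SQP regularization of structured variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the alternating direction method with square quadratic proximal (SQP) regularization depends on its starting point. The method is run with fixed parameters and no correction step, on solvable structured variational inequalities with continuous monotone operators. It converges for every weight $\mu\in(0,1)$ of the square-root term. We prove that its step is nonexpansive for all such problems if and only if $\mu\le 4/5$. For each $\mu\in(4/5,1)$, every Hölder map on a Euclidean ball is, up to a constant factor, a component of the map from starting points to limits for some Lipschitz monotone problem. In this range, if the starting point lies within a fixed distance of the solution set, a perturbation of size $\varepsilon$ moves the limit by $O(1/\sqrt{\log(1/\varepsilon)})$, uniformly in the problem and the dimension. This order is attained.

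## 1. Introduction

Let $\mathbb R^n_+$ and $\mathbb R^n_{++}$ be the closed and open positive orthants, and let $|\cdot|$ be the Euclidean norm. Take monotone maps $f_i:\mathbb R^{n_i}_+\to\mathbb R^{n_i}$, matrices $A_i\in\mathbb R^{m\times n_i}$ for $i=1,2,3$, and $b\in\mathbb R^m$. Put $n=n_1+n_2+n_3$, $x=(u,v,w)$, $z=(x,\lambda)$ and $Z=\mathbb R^n_+\times\mathbb R^m$. The structured variational inequality SVI$_3$ asks for $z\in Z$ with

$$(z'-z)^\top Q(z)\ge0\qquad\forall z'\in Z,\tag{1.1}$$

where

$$Q(z)=\big(f_1(u)-A_1^\top\lambda,\ f_2(v)-A_2^\top\lambda,\ f_3(w)-A_3^\top\lambda,\ A_1u+A_2v+A_3w-b\big).$$

Alternating direction methods for such problems go back to Gabay and Mercier [5]. Their subproblems become systems of equations when the logarithmic-quadratic proximal (LQP) term of Auslender, Teboulle and Ben-Tiba [2] is added; see [3, 15, 17], and [14] for more general regularizations. Bnouhachem and Rassias [4] use instead the SQP term

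$$p(a,y)=\tfrac12(a-y)+\mu\Big(y-\frac{y^{3/2}}{\sqrt a}\Big),\qquad a,y>0,\quad 0<\mu<1,\tag{1.2}$$

where $a$ is the new value of a coordinate and $y$ is the old one. Their basic scheme [4, (1.12)] computes the next point from

$$
\begin{aligned}
&f_i(x_i)-A_i^\top\lambda+R_i\,p(x_i,x_i^{k-1})=0,\qquad i=1,2,3,\\
&\lambda=\lambda^{k-1}-\beta H(A_1u+A_2v+A_3w-b).
\end{aligned}\tag{1.3}
$$

Here $(x_1,x_2,x_3)=(u,v,w)$, the function $p$ acts coordinatewise, $\beta>0$, and $H,R_i$ are positive definite diagonal matrices. They prove convergence and an ergodic $O(1/t)$ rate for an inexact prediction-correction version of (1.3).

The key estimate [4, Lemma 2.2] compares one run with a fixed point of the orthant, as its LQP predecessor does. The classical proximal step has a stronger property: it is nonexpansive [12], so two runs never move apart. We ask whether the SQP step has this property, and what can happen if it does not. The answer changes inside the interval $0<\mu<1$.

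* For $\mu\le4/5$ the step is nonexpansive, so errors are never amplified (Theorem 4.1).
* For every $\mu>4/5$ the solution reached can be an arbitrary Hölder function of the starting point, in the precise sense of Theorem 5.1. For instance, the solutions reached from a segment of starting points can project onto a square.
* For $4/5<\mu<1$, at bounded distance from the solution set, the worst effect of a perturbation of size $\varepsilon$ has exact order $1/\sqrt{\log(1/\varepsilon)}$ (Theorem 4.3 and Example 6.2).

The threshold comes from the square root: the LQP step is nonexpansive for all $\mu\in(0,1)$ (Remark 2.3). Our upper bounds cover (1.3), a fully split variant, and summable absolute errors. We do not treat the adaptive correction step or the relative error criterion of [4].

The closest earlier results concern other methods. Attia and Koren [1] proved that Nesterov's method can amplify initial errors exponentially. Vansover-Hager, Schliserman, Schlisselberg and Koren [16] proved this for mirror descent with a well-conditioned regularizer, up to a level depending polylogarithmically on $\varepsilon$. Like them, we use auxiliary clock coordinates. Our clock is a damped form of the slow rotation that is extremal for the classical proximal method [6]. We know of no earlier stability threshold for SQP or LQP regularization, and of no earlier theorem realizing arbitrary Hölder maps as their limit maps.

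## 2. The SQP alternating direction method

Throughout, $0<\mu<1$, $\nu=(1+\mu)/2$, $Z^\circ=\mathbb R^n_{++}\times\mathbb R^m$, and $R=\operatorname{diag}(R_1,R_2,R_3)=\operatorname{diag}(r_1,\dots,r_n)$.

**Assumption 2.1.** Each $f_i$ is continuous and monotone on $\mathbb R^{n_i}_+$.

**Assumption 2.2.** The solution set $Z^*$ of (1.1) is nonempty.

Fix a symmetric positive semidefinite matrix $M$ such that $G=M+\operatorname{diag}(\nu R,0)$ is positive definite. Write $\|z\|^2=z^\top Gz$, and let $d(z)$ be the distance from $z$ to $Z^*$ in this norm. Note that

$$\nu\sum_j r_jx_j^2\le\|z\|^2.\tag{2.1}$$

**Algorithm 2.1.** Choose $z^0\in Z^\circ$. For $k\ge1$, let $z^k=Sz^{k-1}$ be the solution in $Z^\circ$ of

$$Q(z^k)+M(z^k-z^{k-1})+\big(R\,p(x^k,x^{k-1}),0\big)=0.\tag{2.2}$$

The step $S$ is well defined. The last two terms in (2.2) form the gradient of a closed, strongly convex function whose subdifferential has domain $Z^\circ$. By [11, Theorems 1 and 3], the sum of this subdifferential, $Q$ and the normal cone of $Z$ is maximal monotone. It is strongly monotone, so it has exactly one zero.

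**Remark 2.1.** The choice $M=\operatorname{diag}(0,(\beta H)^{-1})$ gives (1.3), and then $G$ is the matrix used in [4]. Another choice is

$$z^\top Mz=\|\lambda-\beta H(A_2v+A_3w)\|^2_{(\beta H)^{-1}}+\|A_2v-A_3w\|^2_{\beta H}.$$

This gives $\lambda^k=\lambda^{k-1}-\beta H(A_1u^k+A_2v^{k-1}+A_3w^{k-1}-b)$ and removes the coupling between $v^k$ and $w^k$. One then solves for $u^k$, updates $\lambda$, and solves for $v^k,w^k$ in parallel, as in the splitting pattern of [7].

For $a,y>0$ put $\delta=a-y$, $s=\sqrt{y/a}$ and

$$e(a,y)=\tfrac12a-\tfrac32y+\frac{y^{3/2}}{\sqrt a}=\tfrac a2(1-s)^2(1+2s).$$

Since $1+2s\le(1+s)^2$, we have

$$p=\nu\delta-\mu e,\qquad 0\le ae\le\tfrac12\delta^2.\tag{2.3}$$

Regarded as a function of $(a,\delta)$, $e$ has the partial derivatives

$$\partial_ae=-\tfrac12(1-s)^2(2+s),\qquad \partial_\delta e=\tfrac32(1-s).\tag{2.4}$$

With $D_k=z^k-z^{k-1}$, equation (2.2) reads

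$$Q(z^k)=-GD_k+\mu\big(R\,e(x^k,x^{k-1}),0\big).\tag{2.5}$$

The next lemma compares two SQP steps.

**Lemma 2.2.** *Let $a,y,\hat a,\hat y>0$ and $\hat\delta=\hat a-\hat y$. Put*

$$I=(a-\hat a)\big(e(a,y)-e(\hat a,\hat y)\big),\qquad J=(\delta-\hat\delta)^2.$$

*Then*

1. $I\le\frac9{16}J$;
2. $I\le\frac12J$ *if* $a\le\frac32y$;
3. $2\mu I\le\nu J+\frac{2\mu}{1-\mu}\delta^2$.

**Proof.** Integrate (2.4) along the segment joining the two pairs, and complete the square in $(1-s)(a-\hat a)$:

$$
\begin{aligned}
I&=\int_0^1\Big[-\tfrac12(2+s)(1-s)^2(a-\hat a)^2+\tfrac32(1-s)(a-\hat a)(\delta-\hat\delta)\Big]dt\\
&\le J\int_0^1\frac{9\,dt}{8(2+s)}.
\end{aligned}\tag{2.6}
$$

This proves 1. Write $\hat e=e(\hat a,\hat y)$. By (2.3),

$$I\le\tfrac12\delta^2+\tfrac12\hat\delta^2-a\hat e.\tag{2.7}$$

Suppose $a\le\frac32y$. If $\hat a\le16\hat y$, then $s\ge1/4$ on the whole segment, and (2.6) gives 2. Otherwise $0<\hat\delta<\hat a$ and $\hat e\ge\frac{27}{64}\hat a$. Since $\delta\le a/3$, we get $\delta\hat\delta\le a\hat e$, and (2.7) gives 2.

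Finally, Young's inequality gives $\hat\delta^2\le\frac\nu\mu J+\frac{1+\mu}{1-\mu}\delta^2$. Inserting this in (2.7) proves 3. ∎

**Remark 2.3.** The LQP term is $(1+\mu)\delta-\mu\delta^2/a$, and

$$(a-\hat a)\Big(\frac{\delta^2}a-\frac{\hat\delta^2}{\hat a}\Big)=J-\frac{(\hat a\delta-a\hat\delta)^2}{a\hat a}\le J.$$

The proof of Theorem 3.2 below, with $1+\mu$ in place of $\nu$, therefore shows that the LQP step is nonexpansive for all $\mu\in(0,1)$.

## 3. Basic results

We begin with the Fejér estimate, which is essentially a consequence of [4, Lemma 2.2].

**Theorem 3.1.** *Let $z\in Z^\circ$ and $D=Sz-z$. For all $z'\in Z$ and $z^*\in Z^*$,*

$$(z'-Sz)^\top Q(Sz)\ge-(z'-Sz)^\top GD-\tfrac{\mu}{1+\mu}\|D\|^2,\tag{3.1}$$

$$\|Sz-z^*\|^2\le\|z-z^*\|^2-\tfrac{1-\mu}{1+\mu}\|D\|^2.\tag{3.2}$$

*Every sequence generated by Algorithm 2.1 converges to a point of $Z^*$.*

**Proof.** Inequality (3.1) follows from (2.5), (2.3) and (2.1). For $z'=z^*$ its left side is nonpositive by monotonicity, which gives (3.2). Hence $\{z^k\}$ is bounded and $D_k\to0$. By (3.1) and continuity, every cluster point lies in $Z^*$. Applying (3.2) to a cluster point proves convergence. ∎

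For $z\in Z^\circ$ define

$$\mathcal J(z)=\sum_{j\le n:\ (Sz)_j>\frac32z_j}r_j\big((Sz)_j-z_j\big)^2.$$

This measures the coordinates that jump away from the boundary in one step.

**Theorem 3.2.** *Let $z,\hat z\in Z^\circ$, $D=Sz-z$ and $\hat D=S\hat z-\hat z$. Then*

$$\|Sz-S\hat z\|^2\le\|z-\hat z\|^2-\frac{4-5\mu}{4(1+\mu)}\|D-\hat D\|^2,\tag{3.3}$$

$$\|Sz-S\hat z\|^2\le\|z-\hat z\|^2+\frac{2\mu}{1-\mu}\,\mathcal J(z).\tag{3.4}$$

**Proof.** Let $I_j,J_j$ be the quantities of Lemma 2.2 for coordinate $j$ of the two steps. Monotonicity of $Q$ and (2.5) give

$$(Sz-S\hat z)^\top G(D-\hat D)\le\mu\sum_j r_jI_j.$$

Equivalently,

$$\|Sz-S\hat z\|^2\le\|z-\hat z\|^2-\|D-\hat D\|^2+2\mu\sum_j r_jI_j.$$

By (2.1), $\nu\sum_jr_jJ_j\le\|D-\hat D\|^2$. Part 1 of Lemma 2.2 now gives (3.3). For (3.4), use part 3 on the coordinates counted in $\mathcal J(z)$. On the others, use part 2 and $\mu\le\nu$. ∎

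The jumps in (3.4) have a small tail. The proof uses a decreasing residual, in the spirit of He and Yuan [8]; see [3] for nonergodic estimates with LQP terms.

**Theorem 3.3.** *There is a constant $C$, depending only on $\mu$, such that*

$$\sum_{k\ge2i+1}\mathcal J(z^k)\le\frac{C\,d(z^0)^2}{i}\qquad\text{for all } i\ge1.$$

**Proof.** We first prove a scalar inequality. For $a_0,a_1,a_2>0$ put $\delta_l=a_l-a_{l-1}$, $p_l=p(a_l,a_{l-1})$ and

$$\Gamma=\delta_2p_2-2\delta_2p_1+\delta_1p_1.$$

We claim that for some $c=c(\mu)>0$,

$$\Gamma\ge\tfrac12(\delta_2-\delta_1)^2\ \text{ always},\qquad\Gamma\ge c\,\delta_2^2\ \text{ if }a_2>\tfrac32a_1.\tag{3.5}$$

By homogeneity we may take $a_1=1$. We have $p(a,y)=(a-y)\big(\frac12+\mu\chi(a/y)\big)$ with $\chi(t)=1/(t+\sqrt t)$. The function $\chi$ is strictly decreasing, and $t\chi(t)$ is increasing. With $\chi_1=\chi(1/a_0)$ and $\chi_2=\chi(a_2)$,

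$$\Gamma=\tfrac12(\delta_2-\delta_1)^2+\mu\big[\chi_1(\delta_2-\delta_1)^2+(\chi_2-\chi_1)\delta_2^2\big].$$

Put $\xi=a_0a_2-1=\delta_2-\delta_1-\delta_1\delta_2$. If $\xi\le0$, then $\chi_2\ge\chi_1$ and the bracket is nonnegative. If $\xi>0$, then $\chi_2\ge\chi_1/(1+\xi)$, so the bracket is at least

$$\frac{\chi_1}{1+\xi}\big[(1+\xi)(\delta_2-\delta_1)^2-\xi\delta_2^2\big]=\frac{\chi_1}{1+\xi}\big[\xi^2+\delta_1^2\delta_2^2+\xi\delta_1^2\big]\ge0.$$

This proves the first part of (3.5).

Now let $\delta_2>1/2$. If $\delta_1\le0$ or $\delta_2\ge2$, then $\delta_2-\delta_1\ge\delta_2/2$, because $\delta_1<1$, and the first part suffices. The remaining pairs lie in $[0,1]\times[1/2,2]$. The function $\Gamma$ extends continuously to this rectangle, since $\chi_1=a_0/(1+\sqrt{a_0})$. It is positive off the diagonal by the first part. On the diagonal $\xi=-\delta_2^2<0$, so $\chi_2>\chi_1$ and $\Gamma>0$ again. Compactness proves the claim.

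Put $V_k=-D_k^\top Q(z^k)$, which is nonnegative by (2.2). Let $\Gamma_j$ correspond to $x_j^{k-1},x_j^k,x_j^{k+1}$. By monotonicity and (2.2),

$$0\ge-2D_{k+1}^\top\big(Q(z^{k+1})-Q(z^k)\big)=V_{k+1}-V_k+\|D_{k+1}-D_k\|_M^2+\sum_jr_j\Gamma_j.$$

Hence

$$V_k-V_{k+1}\ge c\,\mathcal J(z^k).\tag{3.6}$$

Monotonicity, (2.5) and (2.3) also give

$$
\begin{aligned}
V_{k+1}&\le-D_{k+1}^\top Q(z^k)\le D_{k+1}^\top GD_k+\mu\sum_jr_jx_j^k\,e(x_j^k,x_j^{k-1})\\
&\le\tfrac12\|D_{k+1}\|^2+\|D_k\|^2.
\end{aligned}
$$

Since $V_k$ is nonincreasing, (3.2) yields

$$iV_{2i+1}\le\sum_{k\ge2}V_k\le\frac{3(1+\mu)}{2(1-\mu)}\,d(z^0)^2.$$

Summing (3.6) over $k\ge2i+1$ finishes the proof. ∎

## 4. Stability of the method

Call a sequence $\{\hat z^k\}\subset Z^\circ$ an *$\varepsilon$-perturbation* of the run $\{z^k\}$ if

$$\|\hat z^0-z^0\|+\sum_{k\ge1}\|\hat z^k-S\hat z^{k-1}\|\le\varepsilon.$$

This includes inexact solution of the SQP system. If (2.2) is solved with residual $\xi^k$, strong monotonicity bounds the $k$-th summand by $(1+\mu)\|G^{-1}\xi^k\|$.

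**Theorem 4.1.** *If $0<\mu\le4/5$, then $S$ is nonexpansive in the norm $\|\cdot\|$. Every $\varepsilon$-perturbation satisfies $\sup_k\|\hat z^k-z^k\|\le\varepsilon$. In particular, the limit map $z^0\mapsto\lim z^k$ is $1$-Lipschitz.*

**Proof.** Use (3.3) and the triangle inequality. ∎

Nonexpansiveness also makes Halpern's anchoring available. It gives an $O(1/t)$ rate at the last computed point, without averaging.

**Corollary 4.2.** *Let $0<\mu\le4/5$ and $y^0\in Z^\circ$. Define $y^{t+1}=\frac1{t+2}y^0+\frac{t+1}{t+2}Sy^t$. Then, for all $z\in Z$,*

$$(Sy^t-z)^\top Q(Sy^t)\le\frac{2d(y^0)}{t+1}\|Sy^t-z\|+\frac{2d(y^0)^2}{(t+1)^2}.$$

**Proof.** The map $S$ extends continuously to $Z$, and by (3.2) the extension fixes $Z^*$. Composing it with the projection onto $Z$ gives a nonexpansive map of the whole space. For such a map with a fixed point $z^*$, Lieder [10] proved that this recursion satisfies $\|y^t-Sy^t\|\le2\|y^0-z^*\|/(t+1)$. All $y^t$ lie in $Z^\circ$, so (3.1) applies. ∎

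**Theorem 4.3.** *Let $4/5<\mu<1$. There is a constant $C$, depending only on $\mu$, with the following property. If $\varrho\ge d(z^0)$ and $0<\varepsilon\le\varrho/16$, then every $\varepsilon$-perturbation satisfies*

$$\sup_k\|\hat z^k-z^k\|\le\frac{C\varrho}{\sqrt{\log(\varrho/\varepsilon)}}.\tag{4.1}$$

*Suppose also that the limit $z^\infty$ is strictly complementary, that is, $z_j^\infty+Q_j(z^\infty)>0$ for all $j\le n$. Then the left side of (4.1) is $O(\varepsilon)$, with a constant depending on the run $\{z^k\}$.*

**Proof.** Put $L_k=\|\hat z^k-z^k\|$ and $\varepsilon_k=\|\hat z^k-S\hat z^{k-1}\|$. Since $\frac{5\mu-4}{4(1+\mu)}\le\frac18$, inequality (3.3) shows that $S$ is $\frac97$-Lipschitz. Thus $L_k\le2^k\varepsilon$. By (3.4),

$$L_{k+1}\le\Big(L_k^2+\tfrac{2\mu}{1-\mu}\mathcal J(z^k)\Big)^{1/2}+\varepsilon_{k+1}.$$

Use the first bound up to an index $l$, and iterate the second from $l$ on. This gives

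$$\sup_kL_k\le(2^l+1)\varepsilon+\Big(\tfrac{2\mu}{1-\mu}\sum_{k\ge l}\mathcal J(z^k)\Big)^{1/2}.\tag{4.2}$$

Take $l=2i+1$ with $i=\lfloor\frac14\log_2(\varrho/\varepsilon)\rfloor\ge1$. The first term is at most $3\sqrt{\varrho\varepsilon}$. The second is $O(\varrho/\sqrt i)$ by Theorem 3.3. This proves (4.1).

If $z_j^\infty>0$, then $x_j^k/x_j^{k-1}\to1$. If $Q_j(z^\infty)>0$, then (2.2) gives $p(x_j^k,x_j^{k-1})<0$ for large $k$, so $x_j^k<x_j^{k-1}$. Under strict complementarity, $\mathcal J(z^k)$ therefore vanishes for large $k$. The last assertion follows from (4.2). ∎

## 5. Limit maps above the threshold

Take $A_i=0$, $b=0$, $f_2=f_3=0$ and $R=I$, with either matrix of Remark 2.1. Then $v,w,\lambda$ stay constant. Writing $x$ for $u$ and $f$ for $f_1$, Algorithm 2.1 becomes

$$f(x^k)+p(x^k,x^{k-1})=0.\tag{5.1}$$

Let $\mathbb B$ be the closed unit ball of $\mathbb R^\ell$.

**Theorem 5.1.** *Let $4/5<\mu<1$ and $q\ge1$. There are an integer $P=P(\mu)$ and a constant $C=C(\mu,q)\ge1$ with the following property. Let $0<\alpha\le1$, and let $h:\mathbb B\to\mathbb R^q$ satisfy*

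$$|h(t)|\le1,\qquad|h(t)-h(t')|\le|t-t'|^\alpha.$$

*Then there are a monotone $C$-Lipschitz map $f$ of $\mathbb R^\ell\times\mathbb R^q\times\mathbb R^{2+Pq}$ into itself, points $x^\circ,x^\bullet$, and a number $\pi_\infty\in[\frac12,1]$ such that, for every $t\in\mathbb B$:*

* *the point $x^0=x^\circ+(t,0,0)$ is positive;*
* *the run (5.1) from $x^0$ converges to $x^\infty=x^\bullet+(\pi_\infty t,\,h(t),\,0)$;*
* *$f(x^\infty)=0$ and $|x^0-x^\infty|\le C/\sqrt\alpha$.*

We will prescribe all the runs and then show that one monotone map generates them. The first lemma gives a periodic pattern of jumps on which a perturbation can grow without violating monotonicity.

**Lemma 5.2.** *Let $\mu>4/5$. There are an integer $P$, $P$-periodic sequences $a_i>0$ and $\sigma_i\in\mathbb R$, and constants $\tau,\kappa,C_0>0$ with the following property. Suppose*

$$\Theta_k>0,\qquad1\le\Theta_{k-1}/\Theta_k\le1+\tau,\qquad|\phi_k|\le\tau\Theta_k.$$

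*Put $U_k=(\Theta_ka_{k+i}+\phi_k\sigma_{k+i})_{i=1}^P$ and $\Pi_k=p(U_k,U_{k-1})$. Then $U_k>0$ and $|U_k|+|\Pi_k|\le C_0\Theta_k$. If $\Delta$ denotes the difference between two choices of $\{\phi_k\}$ with the same $\{\Theta_k\}$, then*

$$|\Delta\Pi_k|\le C_0\big(|\Delta\phi_k|+|\Delta\phi_{k-1}|\big),$$

$$-\Delta U_k^\top\Delta\Pi_k\ge\kappa(\Delta\phi_k)^2-C_0(\Delta\phi_k-\Delta\phi_{k-1})^2.\tag{5.2}$$

**Proof.** For periodic sequences put $s_i=\sqrt{a_{i-1}/a_i}$, $\gamma_i=\sigma_i-\sigma_{i-1}$ and

$$\Sigma=\sum_{i=1}^P\sigma_i\big(\sigma_i\,\partial_1p+\sigma_{i-1}\,\partial_2p\big)(a_i,a_{i-1}).$$

By (2.3), (2.4) and the identity $\sum\sigma_i\gamma_i=\frac12\sum\gamma_i^2$,

$$\Sigma=\sum_{i=1}^P\Big[\tfrac\nu2\gamma_i^2+\tfrac\mu2(1-s_i)^2(2+s_i)\sigma_i^2-\tfrac{3\mu}2(1-s_i)\sigma_i\gamma_i\Big].$$

Choose $\sigma_1=1$ and $\gamma_1=4/3$. As $s_1\downarrow0$, the first summand tends to $(4-5\mu)/9<0$. Fix $s_1>0$ for which this summand is negative. For $2\le i\le P$ take

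$$s_i=s_1^{-1/(P-1)},\qquad\gamma_i=-\frac4{3(P-1)}.$$

Then $\prod s_i=1$ and $\sum\gamma_i=0$, so these data define periodic sequences. Each summand after the first is $O(P^{-2})$. Hence $\Sigma<0$ for large $P$.

The partial derivatives of $p$ are continuous and homogeneous of degree zero. For small $\tau$ this gives the stated bounds on $U_k$, $\Pi_k$ and $\Delta\Pi_k$. Integration along a segment gives

$$\Delta U_k^\top\Delta\Pi_k=\Delta\phi_k\,(B_1\Delta\phi_k+B_2\Delta\phi_{k-1}).$$

Here $B_1,B_2$ are bounded, and $B_1+B_2\to\Sigma$ uniformly as $\tau\downarrow0$. Rewrite the right side as

$$(B_1+B_2)(\Delta\phi_k)^2-B_2\Delta\phi_k(\Delta\phi_k-\Delta\phi_{k-1}).$$

Young's inequality proves (5.2). ∎

For an integer $N\ge2$ define

$$\zeta=\frac1N+\frac{\mathrm i}{\sqrt N}\in\mathbb C,\qquad\rho=|1+\zeta|^{-1},\qquad\theta_k=\frac{\rho^k}{\sqrt N}.$$

Since $\rho^{-2}=1+3/N+1/N^2$, we have $\rho\ge\max\{\frac12,e^{-2/N}\}$ and $\sum_{k\ge1}\theta_k^2\le\frac13$. Moreover,

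$$|1-(1+\zeta)^{-j}|\ge\frac1{2\sqrt N}\qquad(j\ge1).\tag{5.3}$$

To see this, let $\vartheta=\arg(1+\zeta)\le1/\sqrt N$. For $j\le\sqrt N$, the left side is at least $\sin(j\vartheta)\ge\sin\vartheta=\rho/\sqrt N$. For $j>\sqrt N$, it is at least $1-(1+1/N)^{-j}\ge1/(1+\sqrt N)$.

The second lemma writes $h$ as a sum of signals that change slowly in $k$. We use Kirszbraun's theorem [9]: a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant.

**Lemma 5.3.** *Let $h$ be as in Theorem 5.1. Let $0<\eta\le1$ and $C_1=3e^{32}/\eta$, and suppose*

$$(1+\eta)^N\ge16\eta^{-2}e^{96/\alpha}.\tag{5.4}$$

*There are maps $\psi_k:\mathbb B\to\mathbb R^q$ with $\psi_0=0$ such that, writing $\Delta\psi_k=\psi_k(t)-\psi_k(t')$,*

$$|\psi_k|\le C_1\theta_k,\qquad\eta\sum_{k\ge1}\theta_k\psi_k=h,\tag{5.5}$$

$$|\Delta\psi_k-\Delta\psi_{k-1}|\le\eta|\Delta\psi_k|+\eta\theta_k|t-t'|.\tag{5.6}$$

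**Proof.** For $j\ge0$ let $\epsilon_j=\exp(-64\cdot2^j/\alpha)$. On a maximal $\epsilon_j$-separated subset of $\mathbb B$, the map $h$ is $\epsilon_j^{\alpha-1}$-Lipschitz. A Kirszbraun extension $F_j$ of this restriction satisfies $|F_j-h|\le2\epsilon_j^\alpha$. Put $h_0=F_0$ and $h_j=F_j-F_{j-1}$. Then

$$h=\sum_jh_j,\qquad|h_j|\le3e^{32}e^{-32\cdot2^j},\qquad\operatorname{Lip}h_j\le2e^{64\cdot2^j/\alpha}.$$

Let $N_j=2^jN$ and $T_j=\{k:4N_j<k\le8N_j\}$. These windows partition the integers $k>4N$. Set $\psi_k=0$ for $k\le4N$. For $k\in T_j$ set

$$\gamma_k=(1+\eta)^{-\operatorname{dist}(k,[5N_j,7N_j])},\qquad\Sigma_j=\sum_{k\in T_j}\theta_k\gamma_k,\qquad\psi_k=\frac{\gamma_k}{\eta\Sigma_j}\,h_j.$$

On $T_j$ we have $\theta_k\ge e^{-16\cdot2^j}/\sqrt N$, and $\gamma_k=1$ for at least $N$ indices. Hence $1/\Sigma_j\le e^{32\cdot2^j}\theta_k$ for $k\in T_j$, and (5.5) follows.

If $k-1$ and $k$ lie in the same window, then $|\gamma_k-\gamma_{k-1}|\le\eta\gamma_k$, which gives (5.6). At either end of $T_j$ we have $\gamma_k\le2(1+\eta)^{-N_j}$. There, (5.4) gives

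$$\operatorname{Lip}\psi_k\le\frac{4\theta_k}{\eta}\Big[e^{96/\alpha}(1+\eta)^{-N}\Big]^{2^j}\le\frac{\eta\theta_k}4.$$

Since $\theta_{k-1}\le2\theta_k$, inequality (5.6) also holds at the first index of each window. ∎

**Proof of Theorem 5.1.**

*Step 1: the runs.* Take the data of Lemma 5.2. Put $c_1=\frac12\min\{\kappa,\nu/2\}$, and fix $\eta\in(0,1]$ with $(2\nu+5C_0)\eta^2\le c_1$. Let $N\ge2$ be the least integer satisfying (5.4) and $\rho^{-1}\le1+\tau$. Then $N\le C(\mu)/\alpha$. Take $\psi_k$ from Lemma 5.3, and let $K\ge2$ be a constant to be chosen in Step 3. Define

$$\pi_k=\prod_{j=1}^k(1+\theta_j^2)^{-1},\qquad g_k(t)=\frac{\eta\pi_k}{\pi_\infty}\sum_{j=1}^k\theta_j\psi_j(t),\qquad\omega_k=K\sqrt N(1+\zeta)^{-k}.$$

Here $\pi_\infty=\lim\pi_k\ge e^{-1/3}>\frac12$. Also $|g_k|\le C_1$ and $g_k\to h$. The clock $\omega_k$ lies in $\mathbb C=\mathbb R^2$.

Put $X_k=(\pi_kt,g_k,\omega_k)$. In this proof $D_k$ denotes its increment, which is

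$$D_k=X_k-X_{k-1}=\big(-\theta_k^2\pi_kt,\ -\theta_k^2g_k+\eta_k\theta_k\psi_k,\ -\zeta\omega_k\big),\tag{5.7}$$

where $\eta_k=\eta\pi_{k-1}/\pi_\infty\le2\eta$.

Apply Lemma 5.2 to each of the $q$ components of $\psi_k(t)$, with $\Theta_k=C_1\theta_k/\tau$. Stack the results into $U_k,\Pi_k\in\mathbb R^{Pq}$. For a large number $\Lambda$, chosen in Step 4, set

$$x^k(t)=(\Lambda\mathbf 1+X_k,\ U_k),$$

where $\mathbf 1$ is the vector of ones. By (2.3),

$$p^k(t):=p\big(x^k(t),x^{k-1}(t)\big)=\tilde p^k-\mu(E_k,0),$$

where $\tilde p^k=(\nu D_k,\Pi_k)$ and $E_k=e(\Lambda\mathbf 1+X_k,\Lambda\mathbf 1+X_{k-1})$.

Let $\Delta$ now denote the difference between the data at $(k,t)$ and at $(l,t')$, where $1\le k\le l$. Our goal is

$$-\Delta x^\top\Delta p\ge c_2|\Delta p|^2,\tag{5.8}$$

with $c_2=c_2(\mu,q)>0$. In Steps 2 and 3 we find a number $W\ge0$ such that

$$-\Delta x^\top\Delta\tilde p\ge c_1W,\qquad|\Delta\tilde p|^2\le C_2W,\tag{5.9}$$

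where $C_2=C_2(\mu,q)$.

*Step 2: equal times.* Let $l=k$ and $W=\theta_k^2|\Delta X|^2+|\Delta\psi_k|^2$. The two clocks agree, so (5.7) gives

$$-\Delta X^\top\Delta D\ge\theta_k^2|\Delta X|^2-2\eta\theta_k|\Delta X||\Delta\psi_k|\ge\tfrac12\theta_k^2|\Delta X|^2-2\eta^2|\Delta\psi_k|^2.$$

Since $|t-t'|\le2|\Delta X|$, inequality (5.6) gives $|\Delta\psi_k-\Delta\psi_{k-1}|^2\le5\eta^2W$. Combining these bounds with (5.2),

$$-\Delta x^\top\Delta\tilde p\ge\big(2c_1-(2\nu+5C_0)\eta^2\big)W\ge c_1W.$$

By (5.7) and Lemma 5.2, both $|\Delta D|$ and $|\Delta\Pi|$ are $O(\sqrt W)$. Thus (5.9) holds.

*Step 3: different times.* Let $l>k$ and $W=|\omega_k-\omega_l|^2/N$. By (5.3),

$$W\ge K^2\theta_k^2/4\ge\theta_k^2.$$

The clock contributes exactly $\nu W$ to $-\Delta x^\top\Delta\tilde p$, because $\operatorname{Re}\zeta=1/N$. It contributes at most $2\nu^2W$ to $|\Delta\tilde p|^2$.

The other components of $X_j$ are $O(1)$, and their increments are $O(\theta_j^2)$ by (5.5) and (5.7). Also $|U_j|+|\Pi_j|=O(\theta_j)$. These constants depend only on $\mu$ and $q$. So all remaining contributions to both expressions are at most $C_3\theta_k^2$ in absolute value, with $C_3=C_3(\mu,q)$. Choose $K\ge2$ with $K^2\ge8C_3/\nu$. Then $C_3\theta_k^2\le\nu W/2$, and (5.9) holds again.

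*Step 4: the choice of $\Lambda$.* In this step implied constants may depend on $N$ and $K$, but not on $\Lambda,k,l,t,t'$. We have $|X_k|=O(1)$ and $|D_k|=O(\theta_k)$. For large $\Lambda$ all $x^k(t)$ are therefore positive.

For different times, (2.3) gives $|\Delta E|=O(\theta_k^2/\Lambda)$, and $\theta_k^2\le W$.

For equal times, apply (2.4) coordinatewise along the joining segment. On that segment $|1-s|\le|\delta|/a=O(\theta_k/\Lambda)$. Hence

$$|\Delta E|=O(\Lambda^{-1})\big(\theta_k^2|\Delta X|+\theta_k|\Delta D|\big)=O\big(\Lambda^{-1}\theta_k\sqrt W\big),$$

and $\theta_k|\Delta X|\le\sqrt W$.

In both cases $|\Delta X||\Delta E|+|\Delta E|^2=O(W/\Lambda)$. For large $\Lambda$, (5.9) thus gives $-\Delta x^\top\Delta p\ge c_1W/2$ and $|\Delta p|^2\le(2C_2+1)W$. This proves (5.8).

*Step 5: the operator.* We use the standard extension argument for cocoercive data; see [13]. By (5.8), the assignment

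$$x^k(t)\mapsto x^k(t)+2c_2p^k(t)\qquad(k\ge1,\ t\in\mathbb B)$$

is well defined and nonexpansive. Extend it by Kirszbraun's theorem to a nonexpansive map $F$ of the whole space, and put $f=(\mathrm{Id}-F)/(2c_2)$. Then $f$ is monotone and $c_2^{-1}$-Lipschitz, and $f(x^k(t))=-p^k(t)$.

Since (5.1) has a unique solution at each step, $\{x^k(t)\}$ is the run from $x^0(t)$. Its starting point and limit are

$$x^0(t)=\big(\Lambda\mathbf 1+(t,0,\omega_0),\,U_0\big),\qquad x^\infty(t)=\big(\Lambda\mathbf 1+(\pi_\infty t,h(t),0),\,0\big).$$

The vector $U_0$ does not depend on $t$, because $\psi_0=0$. Since $p^k\to0$, continuity gives $f(x^\infty(t))=0$. Finally,

$$|x^0(t)-x^\infty(t)|\le2+K\sqrt N+|U_0|\le C/\sqrt\alpha.\qquad∎$$

## 6. Examples

Fix any $\mu\in(4/5,1)$, and take $\ell=1$ in Theorem 5.1.

**Example 6.1 (the threshold is exact).** Let $q=1$ and $h(t)=|t|^{1/2}$. The resulting limit map is not Lipschitz. If $S$ were nonexpansive in some norm, its iterates and their limit would be nonexpansive too. So for this problem $S$ is not nonexpansive in any norm, and the bound $4/5$ in Theorem 4.1 cannot be increased.

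**Example 6.2 (the modulus is exact).** Given $0<\varepsilon\le1/e$, let $q=1$, $\alpha=1/\log(1/\varepsilon)$ and $h(t)=|t|^\alpha$. The runs with $t=0$ and $t=\varepsilon$ have limits at least $1/e$ apart.

Put $\vartheta=\sqrt\alpha/C\le1$, and replace $f$ by $\vartheta f(\cdot/\vartheta)$. This preserves monotonicity and the Lipschitz constant. Since $p$ is homogeneous, it scales all runs by $\vartheta$. We obtain two starting points within Euclidean distance $1$ of the solution set and at most $\varepsilon$ apart. Their limits are at least

$$\frac1{eC\sqrt{\log(1/\varepsilon)}}$$

apart. The dimension $P+4$ of the $u$-block and the Lipschitz bound $C$ do not depend on $\varepsilon$. Thus (4.1) is sharp up to a constant depending on $\mu$.

In terms of precision, suppose we wish to reproduce the limit to accuracy $\delta$ from a start within unit distance of $Z^*$. For $\mu\le4/5$ it suffices to know the starting point to within $\delta$. For $\mu>4/5$, worst-case reproduction requires accuracy $\exp(-\Theta(\delta^{-2}))$.

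**Example 6.3 (rough limit maps).** Take for $h$ a small multiple of a Hölder continuous Weierstrass function. The limit map is then nowhere differentiable along a segment of starting points. Next take $q=2$, and let $h$ be a small copy of Hilbert's square-filling curve, which is $\frac12$-Hölder. The solutions reached from one segment of starting points then project onto a full square. By Theorem 4.1, neither phenomenon can occur when $\mu\le4/5$.
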